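\documentclass[10pt, twocolumn, journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode, booktabs, cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Optimal Deadline-Aware Task Scheduling on One Core in Linear Time after Sorting the Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-core server holds $n$ tasks that are available at the same time, and it must finish as many as possible by their deadlines. Nguyen \textit{et al.} solve this problem in $\bigO(n\log n)$ time with a shortest-first greedy rule, matching the Moore--Hodgson algorithm of 1968. To our knowledge, no better worst-case bound has been published for real processing times, even when the tasks are already listed in deadline order. We show that, for tasks in deadline order, the same optimal schedule can be computed deterministically in $\bigO(n)$ worst-case time. Input numbers are only added, subtracted and compared. For tasks in arbitrary order with $D$ distinct deadlines, the time is $\bigO(n\log(D+1))$, which is optimal in this model for producing the execution order. Both upper bounds extend to mandatory tasks, and to nonnegative weights under which a shorter task never weighs less than a longer one.
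\end{abstract}

\begin{IEEEkeywords}
Job scheduling, late jobs, linear-time algorithm, mobile edge computing, soft heap.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{A}{n} overloaded server in a mobile edge computing (MEC) system has to choose which tasks to serve. A task that misses its deadline is an outage, and the fraction of tasks finished on time is the service ratio. When the server has one core and all tasks are available together, maximizing this ratio is the classical problem $1\,||\sum U_j$ of minimizing the number of late jobs \cite{moore}.

The main theorem of Nguyen \textit{et al.} \cite[Algorithm~1 and Lemma~4]{nguyen} concerns this problem. Their algorithm examines the tasks from shortest to longest, and admits a task whenever the admitted set can still meet all its deadlines. They prove that the result is optimal and give the time bound $\bigO(n\log n)$.

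\subsection{Motivation and Main Contributions}
Two orders are behind the logarithmic factor. The first is the order of the deadlines. A server that executes tasks by earliest deadline already keeps its queue in this order. The second is the order of the processing times. The greedy rule computes it explicitly. The Moore--Hodgson algorithm \cite{moore} repeatedly extracts the longest task from a heap, which amounts to sorting in the worst case. Both methods therefore need order $n\log n$ time even on a queue in deadline order.

We prove that the second order does not have to be computed. Our contributions, all for one core and simultaneously available tasks, are the following.
\begin{enumerate}
\item We reduce the greedy rule to a monotone sequence of thresholds. Given these, one pass that carries a single number recovers every accept or reject decision (Algorithm~\ref{alg:main}).
\item We compute the thresholds in linear time. Hence, for tasks in deadline order, the optimal schedule of \cite{nguyen} is found in deterministic $\bigO(n)$ time (Theorem~\ref{thm:main}).
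\item For tasks in arbitrary order with $D$ distinct deadlines, we obtain the tight bound $\Theta(n\log(D+1))$ for producing an optimal order by additions, subtractions and comparisons (Corollary~\ref{cor:D}).
\item We extend the upper bounds to mandatory tasks and to weights ordered oppositely to the processing times (Corollary~\ref{cor:ext}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} contains the algorithms and their analysis. Section~\ref{sec:disc} compares the bounds, and Section~\ref{sec:concl} closes the paper. Three proofs are deferred to the appendices.

\section{Related Work}\label{sec:related}
Moore \cite{moore} gave two algorithms. The first is the shortest-first greedy rule, with a quadratic implementation. The second, attributed to Hodgson, scans the tasks by deadline and drops the longest retained task whenever a deadline is missed. Lin and Wang \cite{linwang} showed that the greedy set has the least total processing time among the optimal sets. Zhao and Yuan gave a backward preemptive algorithm, and an implementation of the greedy rule with amortized logarithmic time per task; see the account in \cite{menezes}. Most recently, Menezes and Plaxton \cite{menezes} obtained worst-case logarithmic time per task and described the matroid and polymatroid structure of the rule. The best total bound in these works is $\bigO(n\log n)$. Mandatory tasks were treated by Sidney \cite{sidney}, and oppositely ordered weights by Lawler \cite{lawler}.

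The closest linear-time result is due to Berendsohn, Gorbachev and Kozma \cite{sync} and, independently, G\"orgens \cite{goergens}. Using the soft heap of Chazelle \cite{chazelle}, they schedule \emph{unit-length} tasks with arbitrary weights in linear time. With unit lengths, the sequence of heap operations is known in advance. With general lengths, the time of the next deletion depends on which tasks were deleted before, so their result does not apply. We borrow from them the idea that uncorrupted survivors of a soft heap certify part of the exact answer. The unit-length problem is a special case of Corollary~\ref{cor:ext}.

Other ingredients also have precedents. Our quantities $e_j$ are the rejected amounts in the linear programming relaxation, which Potts and Van Wassenhove \cite{potts} solve in $\bigO(n\log n)$ time. Our thresholds correspond to its dual, a problem of the isotonic regression type \cite{rote}. Merging blocks by cutting and concatenating search trees follows Overmars and van Leeuwen \cite{overmars}. Using one recursive call to filter the input of a second resembles the method of Karger, Klein and Tarjan \cite{kkt}.

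\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
Write $[a:b]=\{a,\dots,b\}$. Task $j\in[1:n]$ has a real processing time $\alpha_j>0$ and a real deadline $\beta_j\ge0$. This is the setting of the main theorem of \cite{nguyen}, with the CPU frequency normalized to one. All tasks are available at time zero and run without preemption on one core. For a set $S$ of tasks, let $\alpha(S)=\sum_{j\in S}\alpha_j$.

We count steps on a random access machine with $\bigO(\log n)$-bit indices. Real numbers may be copied, added, subtracted and compared at unit cost, and are accessed in no other way.

Unless stated otherwise, the tasks are given in \emph{deadline order}, that is, $\beta_1\le\dots\le\beta_n$. We put $\beta_0=0$.

\subsection{Problem Formulation}
A set of tasks is \emph{feasible} if it can be executed without outage. By the earliest-deadline rule, $S$ is feasible if and only if
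\begin{equation}\label{eq:feas}
\alpha(S\cap[1:t])\le\beta_t\qquad\text{for all }t\in[0:n],
\end{equation}
and it can then be executed in index order. The problem is to find a largest feasible set together with an execution order.

\begin{definition}
A \emph{priority order} is a strict total order $\prec$ on the tasks, testable in constant time, such that $i\prec j$ implies $\alpha_i\le\alpha_j$. The \emph{greedy set} is obtained by examining the tasks in the order $\prec$ and accepting each task that keeps the accepted set feasible.
\end{definition}

Algorithm~1 of \cite{nguyen} returns the greedy set for a priority order that breaks ties in favor of later deadlines. Throughout, $<$ compares indices and $\prec$ compares priorities. The words ``smallest'' and ``largest'', applied to tasks, refer to $\prec$.

The standard counting argument shows that the cost of ordering the deadlines cannot be removed.

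\begin{proposition}\label{prop:lower}
Let $2\le D\le n$. Producing an optimal execution order for $n$ tasks given in arbitrary order, with $D$ distinct deadlines, takes $\Omega(n\log D)$ comparisons in the worst case.
\end{proposition}
\begin{proof}
Distribute $n$ unit tasks among $D$ classes of fixed sizes $n_i\ge\lfloor n/D\rfloor$, and give class $i$ the deadline $n_1+\dots+n_i$. All tasks can be served, but only by executing the classes in order. So different distributions need different outputs. There are at least $(D!)^{\lfloor n/D\rfloor}$ distributions, and a comparison has at most three outcomes.
\end{proof}

\section{Proposed Algorithms}\label{sec:alg}

\subsection{Optimal Job Scheduling from Thresholds}
Add two symbols $\bot$ and $\top$ with $\bot\prec j\prec\top$ for every task $j$. A \emph{cut} is a task or $\bot$. The cut immediately before task $j$ in the order $\prec$ is written $j^-$; it is used only in the analysis. For a cut $x$ and $t\in[0:n]$, let
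\begin{equation}\label{eq:G}
G_t(x)=\sum_{j\le t,\ j\preceq x}\alpha_j-\beta_t,\qquad E(x)=\max_t G_t(x).
\end{equation}
Thus $E(x)$ is the worst overload if all tasks up to $x$ are executed, and $E(\bot)=0$. The \emph{leader} $\lambda(x)$ is the largest $t$ that attains the maximum. The \emph{threshold} $\theta_t$ is the first cut $x$ with $\lambda(x)\ge t$, or $\top$ if there is none. Clearly $\theta_1\preceq\dots\preceq\theta_n$.

Algorithm~\ref{alg:main} compares each task $j$ with $\theta_j$. Only the \emph{critical} tasks, those with $j=\theta_j$, need further work. They are decided by a carry $c$, which records how much rejected work exceeds the overload met so far.

\begin{algorithm}[t]
\caption{Linear-Time Optimal Job Scheduling}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: Tasks in deadline order, and a priority order.
\State Compute $\theta_1,\dots,\theta_n$ by Algorithm~\ref{alg:thr}. Set $c\gets0$.
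\For{$j=1,\dots,n$}
  \If{$j\prec\theta_j$} accept $j$.
  \ElsIf{$j\succ\theta_j$} reject $j$.
  \Else
    \State Let $[a+1:b]=\{t:\theta_t=j\}$.
    \State $e\gets\sum_{i\in[a+1:b],\, i\preceq j}\alpha_i-(\beta_b-\beta_a)$.
    \If{$e\le c$} accept $j$ and set $c\gets c-e$.
    \Else{} reject $j$ and set $c\gets c-e+\alpha_j$.
    \EndIf
  \EndIf
\EndFor
\State \textbf{Return}: The accepted tasks in index order.
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Five Tasks and Their Thresholds}\label{tab:ex}
\begin{tabular}{l|ccccc}
\toprule
Task $j$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Processing time $\alpha_j$ & 3 & 2 & 6 & 4 & 5\\
Deadline $\beta_j$ & 4 & 4 & 6 & 7 & 10\\
Threshold $\theta_j$ (a task) & 1 & 1 & 4 & 4 & 5\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
In Table~\ref{tab:ex}, the priority order is $2\prec1\prec4\prec5\prec3$, and the leaders at these cuts are $0,2,4,5,5$. Task~2 precedes its threshold and is accepted. Task~3 follows its threshold and is rejected. The critical tasks $1,4,5$ have $e=1,1,2$. Task~1 is rejected, leaving $c=2$. Task~4 is accepted, leaving $c=1$. Task~5 is rejected. The schedule is $[2,4]$.
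\end{example}

\subsection{Fast Threshold Computation}
We repeatedly merge neighboring deadlines into blocks. After each group of merges, we remove most of the tasks that would otherwise have to be sorted. The recursion works on the following objects.

\begin{definition}
A \emph{block system} has blocks $0,\dots,m-1$, which own disjoint sets of tasks. Block $h$ has a real \emph{capacity} $C_h$. A task $j$ of block $h$ has a \emph{share} $w_j\in[0,\alpha_j]$. It places a \emph{piece} of mass $w_j$ in \emph{slot} $h$ and a piece of mass $\alpha_j-w_j$ in slot $h+1$. Pieces of mass zero are omitted. A task is \emph{whole} if it has one piece, and \emph{split} if it has two.
\end{definition}

We identify a whole task with its piece. For a set $X$ of pieces, let $\mu(X)$ be its mass, and put
\begin{equation}\label{eq:GX}
G_h(X)=\mu(\text{pieces of $X$ in slots $0,\dots,h$})-C_h
\end{equation}
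for $h\in[0:m-1]$. Let $E(X)=\max_hG_h(X)$, and let the leader $\lambda(X)$ be the largest maximizer. For a cut $x$, let $X_x$ be the set of pieces of tasks $j\preceq x$. We write $G_h(x)$ and $\lambda(x)$ for $G_h(X_x)$ and $\lambda(X_x)$. The thresholds $\theta_0,\dots,\theta_m$ are defined as before, so $\theta_0=\bot$ and $\theta_m=\top$.

The \emph{initial system} has $m=n+1$ and $C_t=\beta_t$. Block $0$ is empty, and block $t\ge1$ owns task $t$ with share $\alpha_t$. For this system, \eqref{eq:GX} agrees with \eqref{eq:G}.

A whole task $j$ in slot $k$ can be removed in two ways. To \emph{delete} it is to remove it and change nothing else. To \emph{commit} it is to remove it and subtract $\alpha_j$ from $C_h$ for every $h\ge k$.

\subsubsection{Data Structures}
The tasks of a block are partitioned into \emph{runs}, each sorted by $\prec$. All split tasks of the block form one run. Every other run, called a \emph{whole run}, consists of whole tasks in a common slot.

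A run is stored in a balanced search tree with subtree sizes and subtree sums of $w_j$ and $\alpha_j$. For runs of length at most $g$, searching, selection by rank, prefix sums, cutting and concatenation take $\bigO(\log(2g))$ time. We use path copying \cite{sarnak}, so these operations leave their arguments intact. Two recursive calls can then share a run through a pointer.

We also use the soft heap \cite{chazelle}. For $0<\varepsilon\le1/2$, this is a deterministic comparison-based priority queue that may raise, but never lowers, the keys of its items. An extraction returns an item of least current key. An item whose key has been raised is \emph{corrupted}. After $N$ insertions, the heap holds at most $\varepsilon N$ corrupted items. Each operation takes amortized $\bigO(\log(1/\varepsilon))$ time, and a traversal lists the remaining items with their current keys in $\bigO(N)$ time.

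\subsubsection{Merge}
This step replaces blocks $2i$ and $2i+1$ by one block $i$, for every $i$. An unpaired last block keeps its tasks, shares and capacity. Let
\[
\Delta_i(x)=G_{2i+1}(x)-G_{2i}(x),
\]
and let $\kappa_i$ be the first cut with $\Delta_i\ge0$, or $\top$ if there is none. Put $(u_j,v_j)=(w_j,\alpha_j)$ for a task of block $2i$, and $(u_j,v_j)=(0,w_j)$ for a task of block $2i+1$. The new block owns the tasks of both blocks. Its capacity is $\min\{C_{2i},C_{2i+1}\}$, and its shares are
\begin{equation}\label{eq:share}
w'_j=\begin{cases}
u_j,& j\prec\kappa_i,\\
u_j+\Delta_i(j),& j=\kappa_i,\\
v_j,& j\succ\kappa_i.
\end{cases}
\end{equation}
The old thresholds are recovered from the new ones, $\theta'$, by
\begin{equation}\label{eq:undo}
\theta_{2i}=\theta'_i,\qquad
\theta_{2i+1}=\min\{\theta'_{i+1},\max\{\theta'_i,\kappa_i\}\},
\end{equation}
where the minimum and maximum refer to $\prec$.

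\subsubsection{Sieve}
This step has an integer parameter $s\ge2$. A \emph{strand} is the sorted sequence of pieces that one run places in one slot. Cut every strand into \emph{chunks} of $s$ consecutive pieces, the last one possibly shorter. The key of a chunk is its largest task. Put $C^*=\min_hC_h$, and define
\[
L_{-1}=0,\qquad L_h=\min_{l\ge h}C_l-C^*\quad(h\in[0:m-1]).
\]
The sequence $L_h$ is nondecreasing.

Start with an empty soft heap with $\varepsilon=1/s^2$, and perform rounds $h=m-1,\dots,0$. Round $h$ inserts the chunks of slot $h$ and receives the budget $L_h-L_{h-1}$. It then extracts chunks as long as the remaining budget is positive and the heap is nonempty.
\begin{itemize}
\item If the mass of the extracted chunk is at most the remaining budget, the chunk is \emph{fitted}, and its mass is subtracted from the budget.
\item Otherwise the chunk \emph{overflows}, and the round ends. The chunk is not reinserted.
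\end{itemize}

After the last round, the \emph{stop chunk} of a strand is its first chunk that is still in the heap and uncorrupted, if there is one. The pieces are now divided into three sets.
\begin{itemize}
\item $R$ holds the pieces that come after the stop chunk of their strand.
\item $A$ holds the pieces of slot $m$, and the pieces of fitted chunks that are not in $R$.
\item $Z$ holds all other pieces.
\end{itemize}

\subsubsection{Trial}
We will show that the whole tasks in $R$ can be deleted safely. Those in $A$ cannot always be committed safely, so we test them.

The \emph{window} of a whole run consists of its $s^2$ largest tasks in $A$, or all of them if there are fewer. Its other tasks in $A$ form its \emph{base}. The \emph{trial system} is obtained by deleting the whole tasks in $R$ and committing all bases. Let $\hat\theta$ denote its thresholds. A whole run in slot $k$ \emph{fails} if its base is nonempty and its smallest window task $j$ satisfies $j\succ\hat\theta_k$.

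Algorithm~\ref{alg:thr} combines the three steps. It is first called on the initial system with $d=0$.

\begin{algorithm}[t]
\caption{$\textsc{Thresholds}(\mathcal B,d)$}\label{alg:thr}
\begin{algorithmic}[1]
\If{$\mathcal B$ has one block} \textbf{return} $(\bot,\top)$.
\EndIf
\State Set $s\gets4^{d+1}$. Apply the merge step six times.
\State Run the sieve with parameter $s$ to obtain $A$, $R$ and $Z$.
\State Form $\mathcal B_1$ from the merged system: delete the whole tasks in $R$ and commit all bases.
\State $\hat\theta\gets\textsc{Thresholds}(\mathcal B_1,d+1)$.
\State Form $\mathcal B_2$ from the merged system: delete the whole tasks in $R$ and commit the bases of the runs that do not fail.
\State $\theta\gets\textsc{Thresholds}(\mathcal B_2,d+1)$.
\State Convert $\theta$ back through the six merges by \eqref{eq:undo}, and \textbf{return} the result.
\end{algorithmic}
\end{algorithm}

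\subsection{Time Complexity Analysis and Optimality Proof}

\subsubsection{Time Complexity Analysis}
The first lemma says which removals are safe.

\begin{lemma}\label{lem:basic}
Every block system has the following properties.
\begin{enumerate}
\item[(a)] If $X\subseteq X'$, then $\lambda(X)\le\lambda(X')$ and
\[
E(X)\le E(X')\le E(X)+\mu(X'\setminus X).
\]
In particular, a cut $x$ has $\lambda(x)\ge k$ if and only if $x\succeq\theta_k$.
\item[(b)] Let $j$ be a whole task in slot $k$. If $j\succ\theta_k$, deleting $j$ changes no threshold. If $j\prec\theta_k$, committing $j$ changes no threshold.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The difference $G_h(X')-G_h(X)$ lies between $0$ and $\mu(X'\setminus X)$, which gives the bounds on $E$. The difference is also nondecreasing in $h$. Hence $G_h(X')\le G_{\lambda(X)}(X')$ for all $h<\lambda(X)$, and so $\lambda(X')\ge\lambda(X)$.

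(b) Deleting $j$ affects only the cuts $x\succeq j$, where it replaces $X_x$ by $X_x\setminus\{j\}$. If $j\succ\theta_k$, both sets contain $X_{\theta_k}$, so both leaders are at least $k$. For $h\ge k$, the two values of $G_h$ differ by the constant $\alpha_j$. The leaders are therefore equal.

Committing $j$ affects only the cuts $x\prec j$, where it has the effect of replacing $X_x$ by $X_x\cup\{j\}$. Both sets lie in $X_j$. If $j\prec\theta_k$, both leaders are thus less than $k$. For $h<k$, the two values of $G_h$ agree, so the leaders are again equal.
\end{proof}

The next three lemmas analyze the merge, the sieve and the trial.

\begin{lemma}\label{lem:merge}
Suppose each of $m$ blocks owns at most $g$ tasks in at most $\rho$ runs, where $\rho$ is a constant. The merge step takes $\bigO(m\log^2(2g))$ time. It yields a block system with $\lceil m/2\rceil$ blocks, each owning at most $2g$ tasks in at most $4\rho+1$ runs. The thresholds of the two systems satisfy \eqref{eq:undo}.
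\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:merge}.
\end{proof}

\begin{lemma}\label{lem:sieve}
Suppose each of $m$ blocks owns at most $s^3$ tasks in $\bigO(1)$ runs. The sieve takes $\bigO(ms^2\log s)$ time and returns $A$, $R$ and $Z$ as lists of $\bigO(ms^2)$ chunks. Moreover:
\begin{enumerate}
\item[(a)] $E(A)=E(\emptyset)$;
\item[(b)] every piece of $R$ in slot $k$ belongs to a task $j\succ\theta_k$;
\item[(c)] $|Z|=\bigO(ms)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:sieve}.
\end{proof}

\begin{lemma}\label{lem:trial}
If a whole run in slot $k$ does not fail, every task $j$ in its base satisfies $j\prec\theta_k$. At most $|Z|/s^2$ runs fail.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:trial}.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:thr} computes the thresholds of the initial system in $\bigO(n)$ time.
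\end{lemma}
\begin{proof}
\textit{Correctness.} We use induction on the number of blocks. The case of one block is immediate. Otherwise $\mathcal B_1$ and $\mathcal B_2$ have fewer blocks than $\mathcal B$, so both recursive answers are correct. By Lemmas~\ref{lem:sieve}(b) and~\ref{lem:trial}, every task removed in forming $\mathcal B_2$ meets the relevant condition of Lemma~\ref{lem:basic}(b). Applying that lemma to one task at a time shows that $\mathcal B_2$ has the thresholds of the merged system. Lemma~\ref{lem:merge} converts these into the thresholds of $\mathcal B$.

\textit{Invariant.} The input of a call at depth $d$ has
\[
m_d=\lceil(n+1)/64^d\rceil
\]
blocks, each owning at most $64^d$ tasks in at most three runs. This holds for the initial system. Consider a call that satisfies it and has $m_d\ge2$. After six merges there are $m=m_{d+1}$ blocks, each owning at most $64^{d+1}=s^3$ tasks. The number of runs per block is bounded by an absolute constant, so Lemma~\ref{lem:sieve} applies.

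The whole tasks that remain in $\mathcal B_1$ or $\mathcal B_2$ are of three kinds:
\begin{itemize}
\item tasks in $Z$, of which there are $\bigO(ms)$;
\item window tasks, of which there are $\bigO(ms^2)$;
\item base tasks of failing runs, of which there are at most $(|Z|/s^2)\,s^3=\bigO(ms^2)$.
\end{itemize}
We list these tasks from their chunks, and sort them into at most two whole runs per block, one for each slot. A block has at most $s^3$ tasks, so this costs $\bigO(\log s)$ per listed task. Split runs are passed on by pointer. The invariant now holds for both recursive calls.

\textit{Cost of a call.} Deleted and committed tasks are never listed. The mass of a base is the mass of the run's chunks in $A$ minus the mass of its window. One prefix-sum pass over the slots then gives the new capacities. Testing a run for failure takes constant time, and \eqref{eq:undo} takes $\bigO(m_d)$ time in all. Apart from its recursive calls, the call therefore costs
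\[
\bigO(m_d\log^2s+ms^2\log s)=\bigO(m_ds^2\log s).
\]
Since $m_d\ge2$, we have $m_d\le2(n+1)/64^d=128(n+1)/s^3$. The cost is thus $\bigO(n(\log s)/s)=\bigO(n(d+1)4^{-d})$.

\textit{Total cost.} A call with one block takes constant time, which we charge to its parent. There are at most $2^d$ calls at depth $d$. The total is
\[
\bigO\Big(n\sum_{d\ge0}(d+1)2^{-d}\Big)=\bigO(n).\qedhere
\]
\end{proof}

\subsubsection{Optimality Proof}
We return to the functions in \eqref{eq:G}. The overload $E$ is defined without regard to which tasks were rejected. The next lemma shows that it determines the greedy decisions all the same.

\begin{lemma}\label{lem:carry}
Let $Q$ be the set of tasks that the greedy rule rejects before it examines $j$. Then it rejects $j$ if and only if $E(j)>\alpha(Q)$.
\end{lemma}
\begin{proof}
Let $S$ be the set accepted before $j$. For every $t$,
\begin{equation}\label{eq:ident}
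\alpha\big((S\cup\{j\})\cap[1:t]\big)-\beta_t=G_t(j)-\alpha(Q\cap[1:t]).
\end{equation}
If $E(j)>\alpha(Q)$, the right side is positive at $t=\lambda(j)$, so $j$ is rejected.

Conversely, suppose $j$ is rejected. Define the \emph{slack} at $t$ as $\beta_t$ minus the accepted work in $[1:t]$. Each $i\in Q\cup\{j\}$ was rejected because some $t_i\ge i$ had slack less than $\alpha_i$ at that moment. Slack never increases, and $\alpha_i\le\alpha_j$. So when $j$ is examined, every $t_i$ has slack less than $\alpha_j$.

Let $t$ be the largest $t_i$. Then $Q\cup\{j\}\subseteq[1:t]$, and the left side of \eqref{eq:ident} is positive. Hence $E(j)\ge G_t(j)>\alpha(Q)$.
\end{proof}

The optimality of the greedy set is known \cite{moore,linwang,nguyen,menezes}. Lemma~\ref{lem:carry} gives a short proof, in the form that we need for weights.

\begin{lemma}\label{lem:dom}
Let $r_1\prec\dots\prec r_k$ be the tasks rejected by the greedy rule. Let $z_1\prec z_2\prec\cdots$ be the tasks outside any feasible set. Then there are at least $k$ of the latter, and $z_i\preceq r_i$ for all $i\le k$.
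\end{lemma}
\begin{proof}
By \eqref{eq:feas}, $E(x)\le\sum_{l:\,z_l\preceq x}\alpha_{z_l}$ for every cut $x$. Suppose that $z_l$ exists and $z_l\preceq r_l$ for all $l<i$. Lemma~\ref{lem:carry} gives
\[
\sum_{l:\,z_l\preceq r_i}\alpha_{z_l}\ \ge\ E(r_i)\ >\ \sum_{l<i}\alpha_{r_l}\ \ge\ \sum_{l<i}\alpha_{z_l}.
\]
So the first sum has at least $i$ terms. Hence $z_i$ exists and $z_i\preceq r_i$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n$ tasks, all available at time zero on one core, be given in deadline order, and let $\prec$ be any priority order. Algorithm~\ref{alg:main} returns the greedy set, which is a largest feasible set, in a feasible execution order. It is deterministic, takes $\bigO(n)$ time and space in the worst case, and only adds, subtracts and compares real numbers.
\end{theorem}
\begin{proof}
Let $e_j=E(j)-E(j^-)$, so that $0\le e_j\le\alpha_j$. Just before the greedy rule examines $j$, define its carry as $c=\alpha(Q)-E(j^-)$, with $Q$ as in Lemma~\ref{lem:carry}. That lemma gives two cases.
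\begin{itemize}
\item If $e_j\le c$, then $j$ is accepted and the carry becomes $c-e_j$.
\item If $e_j>c$, then $j$ is rejected and the carry becomes $c-e_j+\alpha_j$.
\end{itemize}
In both cases, a carry in $[0,\alpha_j)$ stays in $[0,\alpha_j)$. The carry starts at zero, and processing times are nondecreasing along $\prec$. So $0\le c<\alpha_j$ whenever a task $j$ is examined. We now compare $j$ with its threshold, using Lemma~\ref{lem:basic}(a).

\textit{Case 1: $j\prec\theta_j$.} Here $\lambda(j)<j$, so task $j$ does not contribute to $G_{\lambda(j)}$. Thus $E(j)=G_{\lambda(j)}(j^-)\le E(j^-)$, and $e_j=0$. The greedy rule accepts $j$, and the carry is unchanged.

\textit{Case 2: $j\succ\theta_j$.} Here $\lambda(j^-)\ge j$. Thus $E(j)\ge G_{\lambda(j^-)}(j)=E(j^-)+\alpha_j$, and $e_j=\alpha_j>c$. The greedy rule rejects $j$, and the carry is unchanged.

\textit{Case 3: $j=\theta_j$.} Put $a=\lambda(j^-)$ and $b=\lambda(j)$. Then $\{t:\theta_t=j\}=[a+1:b]$, and this interval contains $j$. Since $a<j$, we have $G_a(j^-)=G_a(j)$. Hence $e_j=G_b(j)-G_a(j)$, which is the number $e$ computed by Algorithm~\ref{alg:main}.

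Only critical tasks change the carry. If $j<j'$ are both critical, then $j=\theta_j\preceq\theta_{j'}=j'$. So Algorithm~\ref{alg:main} meets the critical tasks in priority order. By induction, it has the same carry as the greedy rule at each of them and makes the same decision. Its output is therefore the greedy set, which is a largest feasible set by Lemma~\ref{lem:dom}.

The thresholds take $\bigO(n)$ time by Lemma~\ref{lem:time}. Each interval $[a+1:b]$ is found by scanning outward from $j$. The intervals of different critical tasks are disjoint, so the final pass also takes $\bigO(n)$ time. The space is bounded by the time.
\end{proof}

\subsection{Unordered, Weighted and Mandatory Tasks}

\begin{corollary}\label{cor:D}
For $n$ tasks in arbitrary order with $D$ distinct deadlines, an optimal schedule can be computed in $\bigO(n\log(D+1))$ time. This bound is optimal in the model of Section~\ref{sec:model}.
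\end{corollary}
\begin{proof}
Group the tasks by deadline in a balanced search tree with $D$ nodes, read them out in order, and apply Theorem~\ref{thm:main}. The lower bound is Proposition~\ref{prop:lower} for $D\ge2$, and the output length for $D=1$.
\end{proof}

\begin{corollary}\label{cor:ext}
Let the tasks have weights $\omega_j\ge0$ such that $\alpha_i<\alpha_j$ implies $\omega_i\ge\omega_j$, and let $M$ be a feasible set of mandatory tasks. A feasible superset of $M$ of maximum weight can be computed in $\bigO(n)$ time for tasks in deadline order, and in $\bigO(n\log(D+1))$ time for tasks in arbitrary order.
\end{corollary}
\begin{proof}
As in Corollary~\ref{cor:D}, it suffices to treat deadline order. In linear time, compute
\[
\beta'_j=\min_{t\ge j}\big(\beta_t-\alpha(M\cap[1:t])\big).
\]
These numbers are nonnegative and nondecreasing in $j$. Let $S$ be disjoint from $M$. By \eqref{eq:feas}, $S\cup M$ is feasible if and only if $S$ is feasible for the deadlines $\beta'$.

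Apply Theorem~\ref{thm:main} to the tasks outside $M$ with the deadlines $\beta'$, breaking ties in processing time in favor of larger weight. Weights are then nonincreasing along $\prec$. By Lemma~\ref{lem:dom}, every feasible set omits weight at least $\sum_{i\le k}\omega_{z_i}\ge\sum_{i\le k}\omega_{r_i}$. The last sum is the weight omitted by the greedy set.
\end{proof}

When all processing times are equal, the ordering condition on the weights is vacuous. For unit tasks with integer deadlines, the deadlines can be capped at $n$ and bucket sorted. This recovers the linear bound of \cite{sync,goergens}.

\section{Results and Discussion}\label{sec:disc}
Table~\ref{tab:cmp} compares the worst-case bounds. Algorithm~\ref{alg:main} selects exactly the tasks selected in \cite{nguyen} under the same tie-breaking, so it achieves the same service ratio on every input. The deadline order does not depend on the processing times. A server that stores this order can therefore reschedule in linear time even if every processing time changes.

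\begin{table}[t]
\centering
\caption{Worst-Case Time for Tasks in Deadline Order}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
Method & Task lengths & Time\\
\midrule
Moore--Hodgson \cite{moore} & arbitrary & $\bigO(n\log n)$\\
Nguyen \textit{et al.} \cite{nguyen} & arbitrary & $\bigO(n\log n)$\\
Menezes--Plaxton \cite{menezes} & arbitrary & $\bigO(n\log n)$\\
Heap evaluation \cite{sync,goergens} & unit (weighted) & $\bigO(n)$\\
Theorem~\ref{thm:main} & arbitrary & $\bigO(n)$\\
\bottomrule
\end{tabular}
\end{table}

The improvement is asymptotic. The constants in Algorithm~\ref{alg:thr} are large, we report no simulations, and we do not claim a speedup at practical queue lengths. Like the main theorem of \cite{nguyen}, our results do not cover distinct arrival times or the choice among several servers. For unordered input with $n$ distinct deadlines, the bound remains $\Theta(n\log n)$, as Proposition~\ref{prop:lower} requires.

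\section{Conclusion}\label{sec:concl}
For simultaneously available tasks on one core, ordering the deadlines is the only superlinear step in minimizing the number of outages. Once that order is known, thresholds and a single carry give the optimal greedy schedule in deterministic linear time. We do not know whether linear time is also possible for tasks with arrival times ordered in the same way as their deadlines.

\appendices

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
Fix a pair of blocks $2i$ and $2i+1$, and write $\Delta$ and $\kappa$ for $\Delta_i$ and $\kappa_i$. A task $j$ of the pair contributes $u_j$ to $G_{2i}$ and $v_j$ to $G_{2i+1}$, where $0\le u_j\le v_j\le\alpha_j$. A task of an earlier block contributes $\alpha_j$ to both functions, and a task of a later block contributes nothing. Therefore
\begin{equation}\label{eq:delta}
\Delta(x)=\sum_{j\preceq x}(v_j-u_j)-(C_{2i+1}-C_{2i}),
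\end{equation}
where the sum is over the tasks of the pair. In particular, $\Delta$ is nondecreasing.

\textit{Shares.} If $\kappa$ is a task, then $\Delta(\kappa^-)<0\le\Delta(\kappa)$. So $\kappa$ belongs to the pair, and $0\le\Delta(\kappa)<v_\kappa-u_\kappa$. All shares in \eqref{eq:share} thus lie in $[0,\alpha_j]$.

\textit{Thresholds.} Let $G'_i$ be the function of the new block. We claim that, at every cut,
\[
G'_i=G_{2i}+\max\{\Delta,0\}=\max\{G_{2i},G_{2i+1}\}.
\]
The two sides agree at $\bot$, by the choice of capacity. At a task outside the pair, both increase by $\alpha_j$ or both stay constant. At a task $j$ of the pair, $\max\{\Delta,0\}$ increases by $0$, $\Delta(j)$ or $v_j-u_j$ according as $j\prec\kappa$, $j=\kappa$ or $j\succ\kappa$. Both sides therefore increase by $w'_j$, which proves the claim. For an unpaired block, $G'_i=G_{2i}$.

It follows that the new leader is $\lambda'(x)=\lfloor\lambda(x)/2\rfloor$. If $\lambda'(x)=i$ and block $i$ comes from a pair, then $\lambda(x)=2i+1$ exactly when $x\succeq\kappa_i$. Hence $\lambda(x)\ge2i$ if and only if $x\succeq\theta'_i$. Likewise, $\lambda(x)\ge2i+1$ if and only if $x\succeq\theta'_{i+1}$, or both $x\succeq\theta'_i$ and $x\succeq\kappa_i$. This is \eqref{eq:undo}.

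\textit{Time and runs.} One evaluation of \eqref{eq:delta} takes $\bigO(\log(2g))$ time, by a search in each run of the pair. To find $\kappa$, first test $\bot$. If $\Delta(\bot)<0$, use binary search in each run to find its first task with $\Delta\ge0$, and take the smallest task found. If none is found, $\kappa=\top$. This costs $\bigO(\log^2(2g))$ time.

Cut each of the at most $2\rho$ runs into its tasks before $\kappa$ and its tasks after $\kappa$, setting $\kappa$ itself aside. By \eqref{eq:share}:
\begin{itemize}
\item in block $2i$, the parts before $\kappa$ keep their shares, and the parts after $\kappa$ receive the shares $\alpha_j$;
\item in block $2i+1$, the parts before $\kappa$ receive the shares $0$, and the parts after $\kappa$ keep their shares.
\end{itemize}
For a whole run, one flag records whether its shares are $0$ or $\alpha_j$, and the shares stored in its tree are ignored. So no part has to be traversed.

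The split tasks of the new block are a prefix of the split run of block $2i$, possibly $\kappa$, and a suffix of the split run of block $2i+1$. In this sequence they are already sorted, so two concatenations form the new split run. If $\kappa$ is a whole task, it forms a run of its own. There are at most $4\rho+1$ runs, built in $\bigO(\log(2g))$ time. Summing over the pairs completes the proof.

\section{Proof of Lemma~\ref{lem:sieve}}\label{app:sieve}
There are $\bigO(m)$ strands, each with at most $s^2$ chunks. The key and mass of a chunk are read from its tree in $\bigO(\log s)$ time. Every chunk is inserted at most once and extracted at most once, at an amortized cost of $\bigO(\log s)$. This gives the time bound. By construction, $A$, $R$ and $Z$ are unions of chunks.

\textit{(a)} A chunk from a slot $l\le h$ can be extracted only in rounds $l,\dots,0$. So the fitted chunks from slots $0,\dots,h$ have mass at most the total budget of rounds $h,\dots,0$, which is $L_h\le C_h-C^*$. Therefore $G_h(A)\le-C^*=E(\emptyset)$ for every $h$. The reverse inequality $E(A)\ge E(\emptyset)$ follows from Lemma~\ref{lem:basic}(a).

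\textit{(b)} Consider a stop chunk in slot $k$ with key $x$. The later pieces of its strand belong to tasks $j\succ x$. So it suffices to show that $\lambda(x)\ge k$.

Call a round \emph{full} if the chunks extracted in it have total mass at least its budget, and each had a current key $\preceq x$ when extracted. Suppose some chunk is in the heap, with a current key $\preceq x$, throughout the extraction loop of a round and at its end. Then every extraction in that round returns a current key $\preceq x$, and the loop does not stop because of an empty heap. Such a round is therefore full.

The stop chunk is inserted in round $k$ and is never extracted or corrupted. Hence rounds $k,\dots,0$ are full. Let $h^*\ge k$ be the largest index such that rounds $h^*,\dots,0$ are all full.

Take a chunk extracted in a round $h\le h^*$, and let $l\ge h$ be its slot. Its current key was $\preceq x$ at extraction, and keys are never lowered. This has two consequences. First, its original key is $\preceq x$, so all its pieces lie in $X_x$. Second, it stayed in the heap with a current key $\preceq x$ during rounds $l,\dots,h+1$, so these rounds are full. By the maximality of $h^*$, we get $l\le h^*$.

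Now let $0\le a<h^*$. The chunks extracted in rounds $h^*,\dots,a+1$ lie in slots $a+1,\dots,h^*$, consist of pieces of $X_x$, and have mass at least $L_{h^*}-L_a$. Choose $b\ge h^*$ with $C_b-C^*=L_{h^*}$. Since $C_a-C^*\ge L_a$,
\[
G_b(x)-G_a(x)\ \ge\ (L_{h^*}-L_a)-(C_b-C_a)\ \ge\ 0.
\]
As $b>a$, the index $a$ is not the largest maximizer. Thus $\lambda(x)\ge h^*\ge k$.

\textit{(c)} A chunk in $Z$ overflowed, or is a stop chunk, or remains in the heap and is corrupted. At most one chunk overflows per round, and there is at most one stop chunk per strand. The heap holds at most $\varepsilon\cdot\bigO(ms^2)=\bigO(m)$ corrupted chunks. So $Z$ consists of $\bigO(m)$ chunks, each with at most $s$ pieces.

\section{Proof of Lemma~\ref{lem:trial}}\label{app:trial}
We work in the system obtained by deleting the whole tasks in $R$, and let $R$ denote what remains of that set. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:sieve}(b), the thresholds are still $\theta$. The sets $A$ and $Z$ and the capacities are unchanged, so $E(A)=E(\emptyset)$ still holds.

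Let $Y\subseteq A$ be the union of the bases. At a cut $x$, the functions of the trial system have the values $G_h(X_x\cup Y)$. Its leader is thus $\lambda(X_x\cup Y)\ge\lambda(x)$, and so
\begin{equation}\label{eq:hat}
\hat\theta_k\preceq\theta_k\qquad\text{for all }k.
\end{equation}
Suppose a whole run in slot $k$ has a nonempty base and does not fail. Its smallest window task $j$ satisfies $j\preceq\hat\theta_k\preceq\theta_k$. Every base task precedes $j$, which proves the first assertion.

Let $F\subseteq A\setminus Y$ be the union of the windows of the failing runs. A failing run has a nonempty base, so its window has exactly $s^2$ tasks. It remains to show that $|F|\le|Z|$.

Every piece of $F\cup R$ in slot $k$ belongs to a task $j\succ\hat\theta_k$. For $F$ this is the definition of failure. For $R$ it follows from Lemma~\ref{lem:sieve}(b) and \eqref{eq:hat}.

Fix a cut $x$. Starting from $Y$, add the pieces of $X_x\setminus Y$ one at a time, in the priority order of their tasks. No addition decreases $E$. Just before a piece of $F\cup R$ in slot $k$ is added, the current set contains $X_{\hat\theta_k}\cup Y$. By Lemma~\ref{lem:basic}(a), its leader is at least $k$, so the addition raises $E$ by the full mass of the piece. The sets $F$, $R$ and $Y$ are pairwise disjoint, and $E(Y)\ge E(\emptyset)$. Therefore
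\[
E(X_x\cup Y)\ \ge\ E(\emptyset)+\mu(X_x\cap F)+\mu(X_x\cap R).
\]
On the other hand, $X_x\cup Y\subseteq A\cup(X_x\cap Z)\cup(X_x\cap R)$. Lemma~\ref{lem:basic}(a) and $E(A)=E(\emptyset)$ give
\[
E(X_x\cup Y)\ \le\ E(\emptyset)+\mu(X_x\cap Z)+\mu(X_x\cap R).
\]
Combining the two bounds yields
\begin{equation}\label{eq:mass}
\mu(X_x\cap F)\le\mu(X_x\cap Z)\qquad\text{for every cut }x.
\end{equation}

Finally, we turn masses into counts. List the original tasks as $x_1\prec\dots\prec x_n$. Put $\gamma_i=1/\alpha_{x_i}-1/\alpha_{x_{i+1}}$ for $i<n$, and $\gamma_n=1/\alpha_{x_n}$. These numbers are nonnegative because $\prec$ is a priority order. Multiply \eqref{eq:mass} at $x=x_i$ by $\gamma_i$, and sum over $i$. The coefficients telescope, so a piece of task $j$ contributes its mass divided by $\alpha_j$. This ratio equals one for the pieces of $F$, which are whole tasks, and is at most one for the pieces of $Z$. Hence $|F|\le|Z|$.

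\begin{thebibliography}{99}

\bibitem{moore}
J.~M. Moore, ``An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs,'' \emph{Management Sci.}, vol.~15, no.~1, pp.~102--109, 1968.

\bibitem{nguyen}
N.~H. Nguyen, V.-D. Nguyen, A.~T. Nguyen, N.~V. Thieu, H.~N. Nguyen, and S.~Chatzinotas, ``Deadline-aware joint task scheduling and offloading in mobile edge computing systems,'' arXiv:2507.18864, 2025.

\bibitem{linwang}
Y.~Lin and X.~Wang, ``Necessary and sufficient conditions of optimality for some classical scheduling problems,'' \emph{Eur. J. Oper. Res.}, vol.~176, no.~2, pp.~809--818, 2007.

\bibitem{menezes}
D.~M. Menezes and C.~G. Plaxton, ``Moore's greedy algorithm for minimizing the number of late jobs: Structure and implementation,'' arXiv:2607.16347, 2026.

\bibitem{sidney}
J.~B. Sidney, ``An extension of Moore's due date algorithm,'' in \emph{Symposium on the Theory of Scheduling and Its Applications}. Springer, 1973, pp.~393--398.

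\bibitem{lawler}
E.~L. Lawler, ``Sequencing to minimize the weighted number of tardy jobs,'' \emph{RAIRO Rech. Op\'er.}, vol.~10, pp.~27--33, 1976.

\bibitem{sync}
B.~A. Berendsohn, E.~Gorbachev, and L.~Kozma, ``The sync heap: Delete first, ask questions later,'' arXiv:2608.07134, 2026.

\bibitem{goergens}
M.~G\"orgens, answer on Computer Science Stack Exchange, cs.stackexchange.com/a/171695.

\bibitem{chazelle}
B.~Chazelle, ``The soft heap: An approximate priority queue with optimal error rate,'' \emph{J. ACM}, vol.~47, no.~6, pp.~1012--1027, 2000.

\bibitem{potts}
C.~N. Potts and L.~N. Van Wassenhove, ``Algorithms for scheduling a single machine to minimize the weighted number of late jobs,'' \emph{Management Sci.}, vol.~34, no.~7, pp.~843--858, 1988.

\bibitem{rote}
G.~Rote, ``Isotonic regression by dynamic programming,'' in \emph{Proc. Symposium on Simplicity in Algorithms}, 2019.

\bibitem{overmars}
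M.~H. Overmars and J.~van Leeuwen, ``Maintenance of configurations in the plane,'' \emph{J. Comput. Syst. Sci.}, vol.~23, no.~2, pp.~166--204, 1981.

\bibitem{kkt}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan, ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{J. ACM}, vol.~42, no.~2, pp.~321--328, 1995.

\bibitem{sarnak}
N.~Sarnak and R.~E. Tarjan, ``Planar point location using persistent search trees,'' \emph{Commun. ACM}, vol.~29, no.~7, pp.~669--679, 1986.

\end{thebibliography}

\end{document}
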